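\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[hypertexnames=false]{hyperref}
\allowdisplaybreaks
\setlist{topsep=2pt,itemsep=1pt}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\proj}{\operatorname{proj}_Q}
\newcommand{\arsinh}{\operatorname{arsinh}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\be}{\mathbf{e}}
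\newcommand{\at}[2]{\overset{\text{(#1)}}{#2}}

\title{A Near-Optimal Method for Generalized Lipschitz\\ Convex Finite Sums with Arbitrary Growth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the minimization of an average of $n$ convex losses over a Euclidean ball, where the subgradient norm of each loss is bounded by a common non-decreasing function of its own excess value. For every such positive continuous function, we determine the randomized first-order oracle complexity in high dimension, up to logarithmic factors and one pass over the data. For example, losses with growth of order $p>2$ cost $n+\kappa^2+n^{(3p-4)/(3p-2)}\kappa^{2p/(3p-2)}$ oracle calls, where $\kappa^2$ is the cost of minimizing a single loss. Methods whose sampling order ignores the observed losses, including AdamW with uniform sampling, can be polynomially slower. One algorithm attains all the upper bounds. It applies to any convex finite sum, given two numbers that describe the losses around a solution, and its complexity does not involve the initial objective gap.
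\end{abstract}

\section{Introduction}

We study the problem of minimizing an average of convex, possibly non-smooth functions $f_1,\dots,f_n\colon\R^d\to\R$,
\begin{equation}\label{eq:main}
  \min_{x\in Q}\; f(x)=\frac1n\sum_{i=1}^n f_i(x),
  \qquad Q=\{x\in\R^d:\norm{x}\le R\}.
\end{equation}
We fix a solution $x^*$ and write $f^*=f(x^*)$. This covers unconstrained problems that have a solution of norm at most $R$. For each $i$, we also fix a selection $\nabla f_i$ from the subdifferential of $f_i$. One \emph{oracle call} returns $f_i(x)$ and $\nabla f_i(x)$ for a chosen index $i$ and a chosen point $x\in\R^d$.

\citet{km26}, following \citet{k26} and \citet{grimmer}, considered problems where the gradient norm, or the root second moment of its estimator, is bounded by a function of $f(x)-f^*$ with at most linear growth. They showed that scheduled gradient descent and clipped AdamW are near-optimal in the deterministic and stochastic cases, respectively. In a training problem, however, a bound of this kind is naturally a property of the loss on each example. It does not pass to the sampled gradient with the same constants, since one example may carry the whole objective gap, and its excess loss is then $n$ times the average. We determine what the per-example assumption costs, with no restriction on the growth.

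\subsection{Generalized Lipschitz Finite Sums}

We use three assumptions, each weaker than the previous one. The first is the per-example form of generalized Lipschitzness:
\begin{equation}\label{ass:lip}\tag{A1}
  \norm{\nabla f_i(x)}\le\ell\bigl([f_i(x)-f_i(x^*)]_+\bigr)
  \quad\text{for all $i$ and $x\in\R^d$},
\end{equation}
where $\ell\colon\R_+\to\R_{++}$ is continuous and non-decreasing. For unconstrained problems with $n=1$, this is the assumption of \citet{km26} without their concavity requirement; their $\ell$ takes the squared gap as its argument. Interpolation is not needed. For instance, if $\norm{\nabla f_i}\le\ell_0(f_i-\inf f_i)$ and $f_i(x^*)-\inf f_i\le\sigma$ for all $i$, then \eqref{ass:lip} holds with $\ell(s)=\ell_0(\sigma+s)$.

The second assumption limits only the growth away from the solution, as in \citet{grimmer}:
\begin{equation}\label{ass:growth}\tag{A2}
  f_i(x^*+u)\le f_i(x^*)+s
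  \quad\text{for all $i$, $s\ge0$ and $\norm{u}\le\Phi(s)$},
\end{equation}
where $\Phi\colon\R_+\to\R_+$ is continuous, concave and strictly increasing, and $\Phi(0)=0$.

For the third assumption, we let each loss have its own argument. For a tuple $\bx=(x^1,\dots,x^n)$ of points, let $F(\bx)=\frac1n\sum_i f_i(x^i)$. Given $\kappa,\mu\ge1$, define two sets of perturbations,
\begin{equation}\label{eq:sets}
  \cV_\kappa=\Bigl\{\bu:\max_i\norm{u^i}\le\frac R\kappa\Bigr\},\qquad
  \cU_\mu=\Bigl\{\bu:\sum_i\norm{u^i}^2\le\frac{R^2}{\mu^2},\;\;\max_i\norm{u^i}\le\frac{R}{\mu^{3/2}}\Bigr\}.
\end{equation}
The assumption says that the solution withstands both kinds of perturbation at accuracy $\epsilon>0$:
\begin{equation}\label{ass:stable}\tag{A3}
  F(x^*+\bu)\le f^*+\epsilon\quad\text{for all }\bu\in\cV_\kappa\cup\cU_\mu.
\end{equation}
By continuity, every convex finite sum satisfies \eqref{ass:stable} for some $\kappa$ and $\mu$. One can always take $\mu\le\kappa^{2/3}$, because $\cU_{\kappa^{2/3}}\subset\cV_\kappa$, but $\mu$ may be much smaller. Lemma~\ref{lem:classes} connects the three assumptions through the quantity
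\begin{equation}\label{eq:N}
  \cN_\Phi=n+\frac{R^2}{\Phi(\epsilon)^2}+n\mu_\Phi,
  \quad\text{where}\quad
  \mu_\Phi=\max_{k\in[1,n]}\min\Bigl\{k,\;\frac{R}{\sqrt k\,\Phi(n\epsilon/k)}\Bigr\}.
\end{equation}

\begin{lemma}\label{lem:classes}
Assumption \eqref{ass:lip} implies \eqref{ass:growth} with
\begin{equation}\label{eq:Phi}
  \Phi(s)=\textstyle\int_0^s\mathrm{d}t/\ell(t).
\end{equation}
For every $\epsilon>0$, assumption \eqref{ass:growth} implies \eqref{ass:stable} with $\kappa=\max\{1,R/\Phi(\epsilon)\}$ and an explicit $\mu$ such that $\kappa^2+n\mu=\cO(\cN_\Phi)$.
\end{lemma}

\subsection{Summary of Contributions}

We show that $\cN_\Phi$ is the randomized oracle complexity of problem~\eqref{eq:main} in high dimension, under either \eqref{ass:lip} or \eqref{ass:growth}, up to logarithmic factors and an additive $n$. Table~\ref{tab} lists some special cases. The result has three parts:
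\begin{enumerate}[label=\bf(\roman*)]
  \item In Section~\ref{sec:lb}, we prove that, in high dimension, a randomized algorithm that reaches accuracy $\epsilon$ with $N$ calls has $n+N=\Omega(\cN_\Phi)$. We also prove a lower bound for algorithms that fix their sequence of indices in advance, which can be polynomially larger.
  \item In Section~\ref{sec:relaxed}, we solve a relaxed problem, in which the losses are evaluated at nearby but different points. Under \eqref{ass:stable}, this takes $\tilde\cO(\kappa^2+n\mu)$ calls in expectation.
  \item In Section~\ref{sec:full}, we remove the disagreement between the points at the price of one more logarithm, which involves $d$. The resulting method needs only \eqref{ass:stable} with known $R,\epsilon,\kappa,\mu$.
\end{enumerate}

\begin{table}[t]
\centering
\begin{tabular}{lll}
\toprule
$\ell(s)$ & Optimal complexity & Lower bound, oblivious order\\
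\midrule
$\propto(\epsilon+s)^{1-1/p}$, \ $1\le p\le2$ & $n+\kappa^2$ & $n+\kappa^2$\\[2pt]
$\propto(\epsilon+s)^{1-1/p}$, \ $p>2$ & $n+\kappa^2+n^{\frac{3p-4}{3p-2}}\kappa^{\frac{2p}{3p-2}}$ & $n+n^{1-2/p}\kappa^2$\\[2pt]
$M_0+M_1s$, \ $\epsilon\le M_0/M_1$ & $n+\kappa^2+n(M_1R)^{2/3}$ & $n+\kappa^2+n(M_1R)^2$\\
\bottomrule
\end{tabular}
\caption{The number of oracle calls plus $n$ under \eqref{ass:lip} in high dimension, where $\kappa=R/\Phi(\epsilon)\ge1$. Logarithmic factors and constants depending on $p$ are omitted.}
\label{tab}
\end{table}

\paragraph{Notation.}
The norm $\norm{\cdot}$ is Euclidean, $\proj$ is the projection onto $Q$, and $[s]_+=\max\{s,0\}$. Bold letters denote $n$-tuples of points, and adding a point to a tuple adds it to every entry. We set $g/\norm g=0$ for $g=0$. The symbols $\cO$ and $\Omega$ hide universal constants, and $\tilde\cO$ also hides logarithms.

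\section{Lower Complexity Bounds}\label{sec:lb}

We allow arbitrary randomized algorithms, with no span condition and no bound on the query points. An algorithm is \emph{oblivious} if its sequence of indices, which may be random, is drawn before any oracle answer is seen. Its query points may still be adaptive. Full-gradient methods and methods based on uniform sampling or random reshuffling are oblivious.

As in \citet{km26}, the hard instances are compositions of $\Phi^{-1}$ with Lipschitz functions. Let $\omega$ be equal to $\Phi^{-1}$ on $[0,\Phi(n\epsilon)]$, and extend it affinely to $\R_+$ using its left derivative at the endpoint. We consider
\begin{equation}\label{eq:hard}
  f_i(x)=\omega\bigl(\max\{0,\;\norm x-R,\;\phi_i(x)\}\bigr),
\end{equation}
where each $\phi_i$ is convex and $1$-Lipschitz, and $\phi_i(x^*)\le0$ for a common point $x^*\in Q$. The oracle returns the subgradient of least norm.

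\begin{lemma}\label{lem:hard}
The functions \eqref{eq:hard} are convex, attain their global minimum $0$ at $x^*$, and satisfy \eqref{ass:growth}. If $\Phi$ is given by \eqref{eq:Phi}, they also satisfy \eqref{ass:lip}.
\end{lemma}

We use two choices of $\phi_i$. The first scatters $j$ chains of $m$ links among the $n$ losses, so that a link is invisible until its predecessor has been found. The second places the function of \citet{nemirovski} in $j$ random losses.

\begin{lemma}\label{lem:hidden}
Let $j,m$ be positive integers. In each case below, there is a distribution over problems of the form \eqref{eq:hard}, in dimension polynomial in $n$ and $m$, such that the output $\hat x$ satisfies the stated inequality with probability at least $2/3$.
\begin{enumerate}[label=\textup{(\alph*)}]
  \item If $jm\le n/2$ and the algorithm makes at most $nm/64$ calls, then
  $f(\hat x)\ge\frac{jm}{2n}\,\omega\bigl(\frac{R}{8m\sqrt{jm}}\bigr)$.
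  \item If $j\le n$, the algorithm makes at most $nm/(4j)$ calls, and either $j=n$ or the algorithm is oblivious, then
  $f(\hat x)\ge\frac jn\,\omega\bigl(\frac{R}{8\sqrt m}\bigr)$.
\end{enumerate}
\end{lemma}

Choosing $j$ and $m$ gives the main result of this section.

\begin{theorem}\label{thm:lb}
Fix $n,R,\epsilon$ and either the class \eqref{ass:growth}, or the class \eqref{ass:lip} with $\Phi$ given by \eqref{eq:Phi}. Let $d$ exceed a suitable polynomial in $n$ and $R/\Phi(\epsilon)$. Suppose that an algorithm makes at most $N$ calls and, on every problem in the class, returns $\hat x$ with $f(\hat x)-f^*\le\epsilon$ with probability at least $1/2$. Then
\begin{equation}\label{eq:lb}
  n+N=\Omega(\cN_\Phi).
\end{equation}
If the algorithm is oblivious, then also
\begin{equation}\label{eq:lb_obl}
  n+N=\Omega\Bigl(\max_{k\in[1,n]}\frac nk\cdot\frac{R^2}{\Phi(n\epsilon/k)^2}\Bigr).
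\end{equation}
\end{theorem}

Two comments are in order. First, hiding one chain in randomly ordered losses is the idea of \citet{carmon21}, who built on \citet{ws16} and proved the bound $\Omega(n\epsilon^{-2/3})$ for the maximum of $n$ Lipschitz functions. We hide several chains at once, and the variable $k$ in \eqref{eq:N} is, up to a constant, the total number of links. Second, the bound \eqref{eq:lb_obl} applies to full-gradient descent and to AdamW with uniform sampling. This agrees with the optimality results of \citet{km26}, where the gradient estimator is a given part of the problem.

\section{Near-Optimal Algorithm for the Relaxed Problem}\label{sec:relaxed}

In this section and the next, \eqref{ass:stable} holds with $1\le\mu\le\kappa^{2/3}$. We use the parameters
\begin{equation}\label{eq:params}
\begin{gathered}
  \Lambda=\lceil\ln(100n\kappa^2)\rceil,\quad m=\lceil100\mu\Lambda\rceil,\quad \theta=1/m,\quad T=m\Lambda,\quad B=\lceil n+36\kappa^2/T\rceil,\\
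  \tau=\frac{R^2}{T},\quad r=\theta\sqrt\tau,\quad \rho=\sqrt{\frac\tau B},\quad M=\frac{16n\kappa^2\epsilon}{R},\quad A_t=(1-\theta)^{T-t}\frac{R^2}{\epsilon},\quad a_t=\frac{A_t}{n}.
\end{gathered}
\end{equation}
The input of the relaxed problem is a \emph{shift} $\bs\in\frac12\cU_\mu$ and a tuple $\bp$ of \emph{anchors}, which satisfy
\begin{equation}\label{eq:anchors}
  \norm{p^i}\le\tfrac54R\quad\text{and}\quad\norm{\nabla f_i(p^i)}\le M\quad\text{for all }i.
\end{equation}
We show how to find anchors in Section~\ref{sec:full}. The goal is to find $\bar y\in Q$ and $\be\in\frac14\cU_\mu$ such that $F(\bar y+\bs+\be)\le f^*+8\epsilon$. Each loss starts at its own anchor, which is why the gap $f(0)-f^*$ never enters the analysis.

We discourage disagreement between the arguments of the losses with the penalty
\begin{equation}\label{eq:Pi}
  \Pi(h)=\tau\bigl(\cosh(\norm h/r)-1\bigr),\qquad \Pi(\bh)=\textstyle\sum_i\Pi(h^i).
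\end{equation}
Its quadratic regime enforces the first constraint in $\cU_\mu$, and its exponential regime enforces the second. The convex conjugate $\Pi^*$ has the gradient $\nabla\Pi^*(g)=r\arsinh(r\norm g/\tau)\,g/\norm g$. Lemma~\ref{lem:penalty} collects the properties that we need.

\begin{lemma}\label{lem:penalty}
Let $g,b,h'\in\R^d$, $h=-\nabla\Pi^*(g)$, and $q(g)=1+r\norm g/\tau$. Then:
\begin{enumerate}[label=\textup{(\alph*)}]
  \item $\nabla\Pi^*$ is $\theta^2$-Lipschitz, and $0\le\Pi^*(g)\le\frac12\theta^2\norm g^2$;
  \item $\ip{g}{h+b}+\Pi(h+b)\le-\Pi^*(g)+\frac32m^2q(g)\norm b^2$ if $\norm b\le r$;
  \item $\Pi^*(cg)-c\Pi^*(g)\le c(c-1)\bigl[15\Pi(h')+2m^2\norm{h-h'}^2\bigr]$ if $c\ge1$ and $\norm{h-h'}\le2r$;
  \item $r\norm g\le\bigl[\Pi^*(g)+\Pi(h')+\ip{g}{h'}\bigr]+2\Pi(h')+2\tau$;
  \item every tuple $\bh$ belongs to $\frac1{256}\max\{1,\Pi(\bh)/R^2\}\,\cU_\mu$.
\end{enumerate}
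\end{lemma}

Next, we describe how the algorithm stores what it has learned. The \emph{lifted cut} of $f_i$ at $x$ is the affine function $y\mapsto f_i(x)+\ip{g}{y-x}+\theta\rho\norm g$, where $g=\nabla f_i(x)$. A \emph{model} $\varphi_i$ is a convex combination of lifted cuts of $f_i$. We denote its slope by $v_i$, and we denote by $\nu_i\ge\norm{v_i}$ the same convex combination of the norms $\norm g$. For every $y\in\R^d$ and $j\ge0$,
\begin{equation}\label{eq:model}
  \varphi_i(y)+(j-1)\theta\rho\,\nu_i\le\max_{\norm u\le j\theta\rho}f_i(y+u).
\end{equation}
Indeed, for one cut this is the subgradient inequality at $y+j\theta\rho g/\norm g$, and convex combinations preserve it. The lift takes the place of a Lipschitz bound: a violated cut yields a fixed amount of progress, however steep it is.

Iteration $t$ starts from a tuple $\by_{t-1}$ and a point $z_{t-1}\in Q$. Let $\by_t(w)=(1-\theta)\by_{t-1}+\theta(w+\bs)$. The current models define
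\begin{equation}\label{eq:J}
\begin{aligned}
  L_t(\by)&=\textstyle\sum_i\bigl[a_t\varphi_i(y^i)-\Pi^*(a_tv_i)\bigr]-A_t(f^*+\epsilon),\\
  J_t(w)&=L_t(\by_t(w))+\tfrac12\norm{w-z_{t-1}}^2,\qquad D_t=\min_{w\in Q}J_t(w).
\end{aligned}
\end{equation}
The minimizer is $w=\proj(z_{t-1}-\theta a_t\sum_iv_i)$, so it does not depend on $f^*$. The algorithm raises $D_t$ by improving one model at a time. Given $i$, $y$ and $a$, Algorithm~\ref{alg:fit} applies Frank--Wolfe steps to the concave function
\begin{equation}\label{eq:Psi}
  \Psi(\varphi)=a\varphi(y)-\Pi^*(av)-\tfrac12\theta^2a^2\norm{v-v_i}^2
\end{equation}
of a candidate model $\varphi$ with slope $v$. It is deterministic and leaves the stored models unchanged. Algorithm~\ref{alg:solve} is the complete method for the relaxed problem.

\begin{algorithm}[t]
\caption{$\textsc{Fit}(i,y,a)$}\label{alg:fit}
\begin{algorithmic}[1]
  \State $\varphi=\varphi_i$
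  \Loop
    \State $x=y-\nabla\Pi^*(av)-\theta^2a(v-v_i)$, where $v$ is the slope of $\varphi$
    \State call the oracle at $(i,x)$, and let $\hat\varphi$ be the lifted cut at $x$, with slope $g$
    \If{$f_i(x)\le\varphi(x)+\theta\rho\norm v+\rho^2/a$}
      \State \Return $(\varphi,x,\Gamma)$, where $\Gamma=\frac12[\Psi(\varphi)-\Psi(\varphi_i)]+\frac18\theta^2a^2\norm{v-v_i}^2$
    \EndIf
    \State $\varphi\gets(1-\beta)\varphi+\beta\hat\varphi$, where $\beta=\min\bigl\{1,\frac{\hat\varphi(x)-\varphi(x)}{2\theta^2a\norm{g-v}^2}\bigr\}$, and $\beta=1$ if $g=v$
  \EndLoop
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{$\textsc{Solve}(\bp,\bs)$}\label{alg:solve}
\begin{algorithmic}[1]
  \State $z_0=\bar y_0=0$, \ $\bx_0=\by_0=\bp$, \ $\varphi_i=$ the lifted cut of $f_i$ at $p^i$ for all $i$
  \For{$t=1,\dots,T$}
    \Loop
      \State $w=\proj(z_{t-1}-\theta a_t\sum_iv_i)$; \ write $\by=\by_t(w)$ and $q_i=1+ra_t\norm{v_i}/\tau$
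      \If{a fresh coin with success probability $1/B$ succeeds}
        \State compute $(\,\cdot\,,x^i,\Gamma_i)=\textsc{Fit}(i,y^i,a_t)$ for all $i$, using at most $2B$ calls in total
        \If{all $n$ runs finished and $\sum_iq_i\Gamma_i\le\tau/8$}
          \State leave the loop
        \EndIf
      \EndIf
      \State draw $i$ with probability proportional to $q_i$
      \State $(\varphi,\,\cdot\,,\Gamma)=\textsc{Fit}(i,y^i,a_t)$, \ $\varphi_i\gets\frac12(\varphi_i+\varphi)$
    \EndLoop
    \State $z_t=w$, \ $\by_t=\by$, \ $\bx_t=(x^1,\dots,x^n)$, \ $\bar y_t=(1-\theta)\bar y_{t-1}+\theta z_t$
  \EndFor
  \State \Return $\bar y=\bar y_T$ and $\be=\bx_T-\bar y_T-\bs$
\end{algorithmic}
\end{algorithm}

The analysis rests on the number $\Gamma$. By Lemma~\ref{lem:fit}, it pays for the oracle calls, measures the progress, and certifies the model when it is small.

\begin{lemma}\label{lem:fit}
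Consider a run of $\textsc{Fit}(i,y,a)$ with $y=y^i$ and $a=a_t$ as in Algorithm~\ref{alg:solve}. It terminates, and its output $(\varphi,x,\Gamma)$ has the following properties:
\begin{enumerate}[label=\textup{(\alph*)}]
  \item $\Gamma\ge0$, and the run makes at most $1+8\Gamma/\rho^2$ calls;
  \item replacing $\varphi_i$ with $\frac12(\varphi_i+\varphi)$ increases $D_t$ by at least $\Gamma$;
  \item if $\Gamma\le\tau/8$, then $\norm{x-y+\nabla\Pi^*(av_i)}^2\le32\theta^2\Gamma\le4r^2$ and
  \[
    af_i(x)+\Pi(x-y)\le a\varphi_i(y)-\Pi^*(av_i)+\theta\rho a\norm{v_i}+30q_i\Gamma+2\rho^2.
  \]
\end{enumerate}
\end{lemma}

Lemma~\ref{lem:outer} controls the outer iterations. Let $\bh_t=\bx_t-\by_t$ and
\begin{equation}\label{eq:P}
  P_t=A_t[F(\bx_t)-f^*-\epsilon]+\Pi(\bh_t),\qquad E_t=P_t+\tfrac12\norm{z_t-x^*}^2,\qquad Z_t=\tfrac12\norm{z_t-z_{t-1}}^2.
\end{equation}
Let $H_t$ be the value of $\theta\rho a_t\sum_i\nu_i$ at the end of iteration $t$.

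\begin{lemma}\label{lem:outer}
For $t=0$ and for every completed iteration $t$ of Algorithm~\ref{alg:solve},
\[
  E_t+\textstyle\sum_{j=1}^t(Z_j+H_j)\le7R^2
  \qquad\text{and}\qquad
  P_t\ge\tfrac12\Pi(\bh_t)-2R^2.
\]
\end{lemma}

A direct estimate allows $D_t$ to rise by $\cO(R^2)$ in each of the $T$ iterations, which is too much. The key Lemma~\ref{lem:gain} shows that almost the same bound holds for all iterations together. The reason is that the rise in one iteration is controlled by a second difference of the sequence $P_t$, and these differences telescope.

\begin{lemma}\label{lem:gain}
In every run of Algorithm~\ref{alg:solve}, the sum of $\Gamma$ over all model updates is $\cO(\Lambda R^2)$, and $\sum_iq_i=\cO(n+T)$ at all times.
\end{lemma}

Together, these lemmas give the guarantee for the relaxed problem.

\begin{theorem}\label{thm:relaxed}
Let \eqref{ass:stable} hold with $1\le\mu\le\kappa^{2/3}$, let $\bs\in\frac12\cU_\mu$, and let $\bp$ satisfy \eqref{eq:anchors}. Then Algorithm~\ref{alg:solve} makes $\cO(\Lambda^5(\kappa^2+n\mu))$ oracle calls in expectation. Almost surely, it returns $\bar y\in Q$ and $\be\in\frac14\cU_\mu$ such that $F(\bar y+\bs+\be)\le f^*+8\epsilon$.
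\end{theorem}

Several ingredients of Algorithm~\ref{alg:solve} are standard. The outer loop is an inexact accelerated proximal point method \citep{guler,catalyst}. The inner loop is dual coordinate ascent \citep{sdca} with Frank--Wolfe steps \citep{bcfw} and importance sampling \citep{zhao}. The coin that triggers a pass comes from loopless variance reduction \citep{loopless}. The kernel $\cosh$ was used in connection with generalized smoothness by \citet{oikonomidis}. What we add is the use of separate anchors, the combination of lifted cuts with the penalty \eqref{eq:Pi}, and the amortization in Lemma~\ref{lem:gain}.

\section{Near-Optimal Algorithm for the Original Problem}\label{sec:full}

Theorem~\ref{thm:relaxed} with $\bs=0$ does not solve problem~\eqref{eq:main}, because \eqref{ass:stable} says nothing about the losses between $\bar y$ and $\bar y+e^i$. Algorithm~\ref{alg:main} therefore cancels the disagreement. It solves the relaxed problem again with the shift $-2\be$, repeats this step, and averages the results with geometrically decreasing weights. This is the iteration behind the open mapping theorem and the cancellation law of \citet{radstrom}. The last, tiny disagreement is absorbed by the anchors, which Lemma~\ref{lem:anchors} places inside sublevel sets of the losses with some room to spare.

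\begin{algorithm}[t]
\caption{Minimization of a convex finite sum}\label{alg:main}
\begin{algorithmic}[1]
  \State \textbf{input:} $R,\epsilon>0$, \ $1\le\mu\le\kappa^{2/3}$, \ $\delta\in(0,1)$
  \State $K=\bigl\lceil\frac{2d(n+4\kappa^2)}{\delta}\bigr\rceil$, \ $\eta=\frac{R}{4\kappa K\sqrt d}$, \ $\lambda=\frac1{48n\kappa^2}$, \ $I=\bigl\lceil\log_2\frac{R\sqrt d}{\lambda\eta}\bigr\rceil$, \ $z=0$
  \For{$i=1,\dots,n$}
    \Loop
      \State $p^i=z+\eta\xi$, where $\xi$ is uniform on $\{1,\dots,K\}^d$; \ $g=\nabla f_i(p^i)$
      \If{$\norm g\le M$}
        \State leave the loop
      \EndIf
      \State $z\gets\proj\bigl(z-\frac{R}{2\kappa}\,g/\norm g\bigr)$
    \EndLoop
  \EndFor
  \State $\bs_0=-\lambda\bp$
  \For{$j=0,\dots,I$}
    \State $(\bar y^{(j)},\be_j)=\textsc{Solve}(\bp,\bs_j)$, \ $\bs_{j+1}=-2\be_j$
  \EndFor
  \State \textbf{output:} $\hat x=\bigl(\lambda+\sum_{j=0}^I2^{-j}\bigr)^{-1}\sum_{j=0}^I2^{-j}\bar y^{(j)}$
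\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:anchors}
The search for $\bp$ in Algorithm~\ref{alg:main} makes at most $n+4\kappa^2$ calls, and its result satisfies \eqref{eq:anchors}. With probability at least $1-\delta$, for all $i$, the set $C_i=\{x:f_i(x)\le f_i(x^*)+3RM\}$ contains the ball of radius $\eta/\sqrt d$ around $p^i$.
\end{lemma}

We can now state our main upper bound, Theorem~\ref{thm:main}, and the resulting complexity of the generalized Lipschitz classes, Corollary~\ref{cor:main}.

\begin{theorem}\label{thm:main}
Let $f_1,\dots,f_n\colon\R^d\to\R$ be any convex functions that satisfy \eqref{ass:stable} with $1\le\mu\le\kappa^{2/3}$. With probability at least $1-\delta$, Algorithm~\ref{alg:main} returns $\hat x\in Q$ with $f(\hat x)-f^*\le9\epsilon$. The expected number of oracle calls is
\begin{equation}\label{eq:ub}
  \cO\Bigl((\kappa^2+n\mu)\,\ln^5(2n\kappa)\,\ln\frac{2nd\kappa}{\delta}\Bigr).
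\end{equation}
\end{theorem}

\begin{corollary}\label{cor:main}
Fix $n,R,\epsilon$, a class and a dimension $d$ as in Theorem~\ref{thm:lb}, and let $\kappa=\max\{1,R/\Phi(\epsilon)\}$. Let $N^*$ be the least number of calls with which some randomized algorithm reaches accuracy $\epsilon$ with probability at least $1/2$ on every problem in the class. Then
\[
  \Omega(\cN_\Phi)\le n+N^*\le\cO\bigl(\cN_\Phi\ln^5(2n\kappa)\ln(2nd\kappa)\bigr).
\]
The upper bound holds in every dimension. Together with \eqref{eq:lb_obl}, this gives the entries of Table~\ref{tab}.
\end{corollary}

The algorithm stores $\cO(nd)$ numbers. If the sum $\sum_iv_i$ is maintained and the weights $q_i$ are kept in a binary tree, it performs $\cO(d+\ln n)$ elementary operations per call on average. Under \eqref{ass:lip}, the dimension can also be removed from \eqref{eq:ub}: with a different choice of $I$, the last logarithm becomes $\ln(2+R\,\ell(48n\kappa^2\epsilon)/\epsilon)$, as we show after the proof of Theorem~\ref{thm:main}.

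For a single function, the normalized subgradient method needs $\cO(\kappa^2)$ steps under a growth condition alone \citep{nesterov,grimmer}. Applied to problem~\eqref{eq:main}, it costs $n\kappa^2$ calls. The closest finite-sum results that we know of use ball acceleration. They give $\tilde\cO(\kappa^2+n\kappa^{2/3})$ calls for the maximum, and for distributionally robust averages, of globally $G$-Lipschitz losses, where $\kappa=GR/\epsilon$ \citep{carmon21,asi,ch22}. This rate is the extreme case $\mu=\kappa^{2/3}$ of \eqref{eq:ub}, and Corollary~\ref{cor:main} shows that it is not the right one for general growth. For quartic growth and $n=\kappa^2$, the full-gradient bound is $\kappa^4$, oblivious methods need $\kappa^3$ calls, the rate above equals $\kappa^{8/3}$, and the true complexity is $\kappa^{12/5}$. The exponent $2p/(3p-2)$ also appears for proximal oracles with a $p$-th power regularizer \citep{adil}. Finite sums with generalized smooth losses were studied by \citet{rudomanov}; our losses need not be differentiable.

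Our results have some limits. The lower bound concerns classes with a common function $\Phi$, and we do not claim that $\kappa^2+n\mu$ is optimal for each individual problem. We do not resolve the regime of less than one pass, we have not optimized the logarithms, and the algorithm needs valid values of $R$, $\kappa$ and $\mu$.

\begin{thebibliography}{99}\small

\bibitem[Adil et~al.(2024)]{adil}
Adil, D., Bullins, B., Jambulapati, A., and Sidford, A. (2024). Convex optimization with $p$-norm oracles. arXiv:2410.24158.

\bibitem[Asi et~al.(2021)]{asi}
Asi, H., Carmon, Y., Jambulapati, A., Jin, Y., and Sidford, A. (2021). Stochastic bias-reduced gradient methods. In \emph{NeurIPS}.

\bibitem[Carmon and Hausler(2022)]{ch22}
Carmon, Y. and Hausler, D. (2022). Distributionally robust optimization via ball oracle acceleration. arXiv:2203.13225.

\bibitem[Carmon et~al.(2021)]{carmon21}
Carmon, Y., Jambulapati, A., Jin, Y., and Sidford, A. (2021). Thinking inside the ball: Near-optimal minimization of the maximal loss. arXiv:2105.01778.

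\bibitem[Grimmer(2019)]{grimmer}
Grimmer, B. (2019). Convergence rates for deterministic and stochastic subgradient methods without Lipschitz continuity. \emph{SIAM Journal on Optimization}, 29(2).

\bibitem[G\"uler(1992)]{guler}
G\"uler, O. (1992). New proximal point algorithms for convex minimization. \emph{SIAM Journal on Optimization}, 2(4).

\bibitem[Kovalev(2026)]{k26}
Kovalev, D. (2026). Stochastic non-smooth convex optimization with unbounded gradients. arXiv:2605.15522.

\bibitem[Kovalev et~al.(2020)]{loopless}
Kovalev, D., Horv\'ath, S., and Richt\'arik, P. (2020). Don't jump through hoops and remove those loops: SVRG and Katyusha are better without the outer loop. In \emph{ALT}.

\bibitem[Kovalev and Malinovsky(2026)]{km26}
Kovalev, D. and Malinovsky, G. (2026). Near-optimal methods for generalized Lipschitz convex optimization. arXiv:2611.20318.

\bibitem[Lacoste-Julien et~al.(2013)]{bcfw}
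Lacoste-Julien, S., Jaggi, M., Schmidt, M., and Pletscher, P. (2013). Block-coordinate Frank--Wolfe optimization for structural SVMs. In \emph{ICML}.

\bibitem[Lin et~al.(2015)]{catalyst}
Lin, H., Mairal, J., and Harchaoui, Z. (2015). A universal catalyst for first-order optimization. In \emph{NeurIPS}.

\bibitem[Nemirovski(1994)]{nemirovski}
Nemirovski, A. (1994). On parallel complexity of nonsmooth convex optimization. \emph{Journal of Complexity}, 10(4).

\bibitem[Nesterov(2004)]{nesterov}
Nesterov, Y. (2004). \emph{Introductory Lectures on Convex Optimization: A Basic Course}. Kluwer.

\bibitem[Oikonomidis et~al.(2025)]{oikonomidis}
Oikonomidis, K., Quan, J., Laude, E., and Patrinos, P. (2025). Nonlinearly preconditioned gradient methods under generalized smoothness. In \emph{ICML}.

\bibitem[R{\aa}dstr\"om(1952)]{radstrom}
R{\aa}dstr\"om, H. (1952). An embedding theorem for spaces of convex sets. \emph{Proceedings of the American Mathematical Society}, 3(1).

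\bibitem[Rudomanov et~al.(2026)]{rudomanov}
Rudomanov, M., Fomin, I., Gasnikov, A.~V., and Stonyakin, F.~S. (2026). Descending Everest, Part II: Oracle complexity of minimizing a sum of convex $(L_0,L_1)$-smooth functions. arXiv:2611.04171.

\bibitem[Shalev-Shwartz and Zhang(2013)]{sdca}
Shalev-Shwartz, S. and Zhang, T. (2013). Stochastic dual coordinate ascent methods for regularized loss minimization. \emph{Journal of Machine Learning Research}, 14.

\bibitem[Woodworth and Srebro(2016)]{ws16}
Woodworth, B. and Srebro, N. (2016). Tight complexity bounds for optimizing composite objectives. arXiv:1605.08003.

\bibitem[Zhao and Zhang(2015)]{zhao}
Zhao, P. and Zhang, T. (2015). Stochastic optimization with importance sampling for regularized loss minimization. In \emph{ICML}.

\end{thebibliography}

\newpage
\appendix

\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:classes}}

Suppose that \eqref{ass:lip} holds, and let $\Phi$ be given by \eqref{eq:Phi}. It is concave because $\ell$ is non-decreasing. Restrict $f_i$ to a line with unit direction $u$. The restriction is locally Lipschitz, and wherever it is differentiable, its derivative equals $\ip{\nabla f_i}{u}$. By \eqref{ass:lip} and the chain rule,
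\begin{equation}\label{eq:onelip}
  x\mapsto\Phi\bigl([f_i(x)-f_i(x^*)]_+\bigr)\quad\text{is $1$-Lipschitz},
\end{equation}
as in Lemma~1 of \citet{km26}. This function vanishes at $x^*$, which gives \eqref{ass:growth}.

Now suppose that \eqref{ass:growth} holds. The inequality in \eqref{ass:stable} holds on $\cV_\kappa$ because $R/\kappa\le\Phi(\epsilon)$. If $\mu_\Phi=n$, then the maximum in \eqref{eq:N} is attained at $k=n$, so $\kappa\ge n^{3/2}$. In this case, we take $\mu=\kappa^{2/3}$ and get $n\mu\le\kappa^2$.

Otherwise, let $b=\min\{n,1+\mu_\Phi\}$, so that $b>\mu_\Phi$ and $b\ge1$. The definition of $\mu_\Phi$ gives $\Phi(n\epsilon/k)\ge R/(b\sqrt k)$ for all $k\in[b,n]$. Take $\bu\in\cU_b$, and let $k_i=\min\{n,R^2/(b^2\norm{u^i}^2)\}$. Then $k_i\in[b,n]$ and $\norm{u^i}\le R/(b\sqrt{k_i})$, so \eqref{ass:growth} yields
\[
  f_i(x^*+u^i)-f_i(x^*)\le\frac{n\epsilon}{k_i}\le\epsilon+\frac{n\epsilon b^2\norm{u^i}^2}{R^2}.
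\]
Averaging over $i$ gives $F(x^*+\bu)\le f^*+2\epsilon$. Since $\cU_{2b}\subset\frac12\cU_b$ and $F$ is convex, we can take $\mu=2b$.\qed

\subsection{Proof of Lemma~\ref{lem:hard}}

Since $\Phi$ is concave and strictly increasing on $\R_+$, its left derivative at $n\epsilon$ is positive. Hence, $\omega$ is finite, convex and increasing, $\omega(0)=0$, and $\omega(\Phi(s))\le s$ for all $s\ge0$, with equality for $s\le n\epsilon$. The maximum in \eqref{eq:hard} is convex, non-negative and $1$-Lipschitz, and it vanishes at $x^*$. This proves the first statement. If $\Phi$ is given by \eqref{eq:Phi}, then $\omega$ is differentiable and $\omega'=\ell(\min\{\omega,n\epsilon\})\le\ell(\omega)$. Therefore, all subgradients of $f_i$ at $x$ have norm at most $\ell(f_i(x))$.\qed

\subsection{Proof of Lemma~\ref{lem:hidden}}

We fix the random seed of the algorithm and denote its number of calls by $N$. Both constructions use $V$ \emph{hidden vectors}, with $V=jm$ in case (a) and $V=m$ in case (b). We split the coordinates into $V$ blocks of equal length and independently draw one uniformly random standard basis vector from each block. Let $\alpha=R/\sqrt V$ and $\zeta=\alpha/(10m)$, and let $x^*$ be $\alpha$ times the sum of the hidden vectors. Note that
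\begin{equation}\label{eq:zeta}
  \norm{x^*}=R,\qquad \tfrac14(\alpha-\zeta)-m\zeta\ge\tfrac18\alpha.
\end{equation}

In each case, we define a \emph{simulated run}, in which the hidden vectors are revealed gradually and the answers do not depend on the unrevealed ones. A query or output point $x$ is \emph{blind} if $\norm x\ge2R$, or if $|\ip ex|\le\zeta$ for every hidden vector $e$ that is unrevealed when $x$ is chosen. Given the past of the simulated run, the unrevealed vectors are still uniform in their blocks. A point of norm less than $2R$ has at most $4R^2/\zeta^2$ coordinates larger than $\zeta$ in absolute value. Hence, with block length $\lceil48(N+1)VR^2/\zeta^2\rceil$, all points of the simulated run are blind with probability at least $11/12$.

We will check that the simulated answers at blind points are correct, so that on this event the simulated and true runs coincide. It suffices to check that the two functions agree near the query point. If $\norm x\ge2R$, every function $\phi_i$ below, true or simulated, satisfies $\phi_i(x)\le\frac38\norm x<\norm x-R$. Thus, the answer is correct. Moreover, such a point has $f(x)\ge\omega(R)$, so it satisfies both claimed inequalities. From now on, we consider only points with $\norm x<2R$.

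\emph{Case (a).} Denote the hidden vectors by $e_{c,l}$, where $1\le c\le j$ and $1\le l\le m$. Let $\xi_{c,l}(x)=\ip{e_{c,l}}{x}$ and $\xi_{c,0}(x)=\alpha$. Draw a uniformly random injection $\pi$ from the pairs $(c,l)$, called links, to $\{1,\dots,n\}$, and set
\[
  \phi_{\pi(c,l)}(x)=\tfrac14\bigl(\xi_{c,l-1}(x)-\xi_{c,l}(x)\bigr)-\zeta.
\]
For the other indices, set $\phi_i=0$. These functions are $1$-Lipschitz and non-positive at $x^*$.

In the simulated run, $e_{c,l}$ is revealed when the index $\pi(c,l)$ is queried and $e_{c,1},\dots,e_{c,l-1}$ are already revealed. From this call on, the index $\pi(c,l)$ is answered truthfully. All other calls are answered as if $\phi_i=0$. If such a call hits a link, then both vectors of the link are unrevealed, so $\phi_i(x)\le-\zeta/2$ at a blind point, and the answer is correct.

Fix a link $(c,l)$. Condition on all hidden vectors, on the locations of the other chains, and on $\pi(c,1),\dots,\pi(c,l-1)$. This determines the simulated run until $e_{c,l}$ is revealed, while $\pi(c,l)$ remains uniform over at least $n/2$ indices. Call the link \emph{fast} if it is revealed within $n/32$ calls after its predecessor, or after the start if $l=1$. Each link is therefore fast with probability at most $1/16$. A chain that is completed within $nm/64$ calls has at least $m/2$ fast links, which has probability at most $1/8$ by Markov's inequality. Applying Markov's inequality again, at least $j/2$ chains are incomplete with probability at least $3/4$.

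If the chain $c$ is incomplete and $\hat x$ is blind, then $\xi_{c,m}(\hat x)\le\zeta$, so $\sum_l\phi_{\pi(c,l)}(\hat x)\ge\alpha/8$ by \eqref{eq:zeta}. Jensen's inequality gives $\sum_lf_{\pi(c,l)}(\hat x)\ge m\,\omega(\alpha/(8m))$. Summing over the incomplete chains proves the claim with probability at least $3/4-1/12=2/3$.

\emph{Case (b).} Denote the hidden vectors by $e_1,\dots,e_m$. Draw a uniformly random set $S$ of $j$ indices. Set $\phi_i=0$ for $i\notin S$ and
\[
  \phi_i(x)=\max_{1\le l\le m}\bigl\{\tfrac14(\alpha-\ip{e_l}{x})-l\zeta\bigr\}\quad\text{for }i\in S.
\]
In the simulated run, for $k\le m$, the $k$-th call with an index in $S$ reveals $e_k$ and is answered with the maximum restricted to $l\le k$. All other calls are answered truthfully. At a blind point, the $k$-th term exceeds every later term by at least $\zeta/2$, so the answer is correct. Under either condition on the algorithm, the expected number of calls with an index in $S$ is at most $Nj/n\le m/4$. Hence, $e_m$ stays unrevealed with probability at least $3/4$. If $\hat x$ is also blind, then $\phi_i(\hat x)\ge\alpha/8$ for all $i\in S$ by \eqref{eq:zeta}, which proves the claim.\qed

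\subsection{Proof of Theorem~\ref{thm:lb}}

Fix $k\in[1,n]$ and let $s=n\epsilon/k$. By the convexity of $\omega$, we have $\omega(b\Phi(s))\ge bs$ for all $b\ge1$. The instances of Lemma~\ref{lem:hidden} belong to the class by Lemma~\ref{lem:hard}, and the constructions are unaffected by extra coordinates. Hence, whenever Lemma~\ref{lem:hidden} gives $f(\hat x)\ge2\epsilon$, the number $N$ must exceed the number of calls allowed there.

Let $\mu_k=\min\{k,R/(\sqrt k\,\Phi(s))\}$ and $m=\lfloor\mu_k/128\rfloor$. If $m\ge1$, let $j=\lfloor k/(2m)\rfloor$, so that $k/4\le jm\le k/2$. The bound in Lemma~\ref{lem:hidden}(a) is then at least $\frac k{8n}\omega(16\Phi(s))\ge2\epsilon$. Therefore, $N\ge nm/64$, which is also true for $m=0$. This gives $n+N\ge n(m+1)/64=\Omega(n\mu_k)$.

Next, let $j=\lfloor k\rfloor\ge k/2$ and $m=\lfloor R^2/(32\Phi(s))^2\rfloor$. If $m\ge1$, the bound in Lemma~\ref{lem:hidden}(b) is at least $\frac k{2n}\omega(4\Phi(s))\ge2\epsilon$. Hence, if $k=n$ or the algorithm is oblivious,
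\[
  n+N\ge\frac{n(m+1)}{4k}=\Omega\Bigl(\frac nk\cdot\frac{R^2}{\Phi(s)^2}\Bigr).
\]
This proves \eqref{eq:lb_obl}. Its case $k=n$ and the previous paragraph prove \eqref{eq:lb}.\qed

\subsection{Proof of Lemma~\ref{lem:penalty}}

Since $\tau/r^2=m^2$, the Hessian of $\Pi$ at a point of norm $r\sigma$ has eigenvalues $m^2\cosh\sigma$ and $m^2\sinh(\sigma)/\sigma$. They lie in $[m^2,m^2\cosh\sigma]$. We also use $\cosh(\sigma+1)\le3\cosh\sigma$. Let $s=r\norm g/\tau$, so that $\cosh(\norm h/r)=\sqrt{1+s^2}\le q(g)$.

(a) This holds because $\Pi$ is $m^2$-strongly convex, with minimum $0$ at the origin.

(b) The function $\ip g\cdot+\Pi$ attains its minimum $-\Pi^*(g)$ at $h$. Within distance $r$ of $h$, its Hessian has norm at most $3m^2q(g)$.

(c) We have $\Pi^*(g)=\tau\chi(s)$, where $\chi(s)=s\arsinh s-k(s)$ and $k(s)=\sqrt{1+s^2}-1$. The ratio $k(s)/s^2$ is decreasing, so for $c\ge1$,
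\[
  \frac{\mathrm d}{\mathrm dc}\,\frac{\chi(cs)}{c}=\frac{k(cs)}{c^2}\le k(s)=\frac{\Pi(h)}{\tau}.
\]
Integration gives $\Pi^*(cg)-c\Pi^*(g)\le c(c-1)\Pi(h)$. Next, $\Pi(h)=2\tau\sinh^2(\norm h/(2r))$. For $\sigma\ge0$ and $\sigma'\in[0,1]$, the inequality $\cosh\sigma\le1+\sinh\sigma$ gives $\sinh(\sigma+\sigma')\le \mathrm e\sinh\sigma+\frac65\sigma'$. Squaring this with $\sigma=\norm{h'}/(2r)$ and $\sigma'=\norm{h-h'}/(2r)$ yields $\Pi(h)\le15\Pi(h')+2m^2\norm{h-h'}^2$.

(d) Let $h''=h'-rg/\norm g$. Then $\Pi(h'')\le3\Pi(h')+2\tau$. Since $\Pi$ is even, the Fenchel--Young inequality gives
\[
  \Pi^*(g)\ge-\ip{g}{h''}-\Pi(h'')\ge r\norm g-\ip{g}{h'}-3\Pi(h')-2\tau.
\]

(e) By convexity, it is enough to treat the case $\Pi(\bh)\le R^2$. We have $\Lambda\ge5$, so $m\ge500\mu$. Strong convexity gives $\sum_i\norm{h^i}^2\le2R^2/m^2\le R^2/(256\mu)^2$. Furthermore, $\cosh(\norm{h^i}/r)\le1+T$, and $100\mu\Lambda^2\le T\le101\mu\Lambda^2$. Since $\ln\mu\le\Lambda/3$, we get $\ln(2+2T)\le3\Lambda$. Therefore,
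\[
  \norm{h^i}\le r\ln(2+2T)\le\frac{3\Lambda R}{m\sqrt T}\le\frac{R}{m\sqrt\mu}\le\frac{R}{256\mu^{3/2}}.\tag*{\qed}
\]

\subsection{Proof of Lemma~\ref{lem:fit}}

(a) Consider a step at which the stopping test fails, and let $G=a[\hat\varphi(x)-\varphi(x)]$. Then
\[
  G>\theta\rho a(\norm g+\norm v)+\rho^2\ge\theta\rho a\norm{g-v}+\rho^2.
\]
By the definition of $x$, the derivative of $\Psi$ at $\varphi$ in the direction $\hat\varphi-\varphi$ equals $G$. Hence,
\[
  \Psi((1-\beta)\varphi+\beta\hat\varphi)-\Psi(\varphi)
  \at{a}{\ge}\beta G-\beta^2\theta^2a^2\norm{g-v}^2
  \at{b}{\ge}\min\Bigl\{\frac G2,\frac{G^2}{4\theta^2a^2\norm{g-v}^2}\Bigr\}\ge\frac{\rho^2}4,
\]
where (a) uses Lemma~\ref{lem:penalty}(a), and (b) uses the definition of $\beta$. By \eqref{eq:model} with $j=1$, the function $\Psi$ is bounded above on models, so the run terminates. The number of failed tests is at most $4[\Psi(\varphi)-\Psi(\varphi_i)]/\rho^2\le8\Gamma/\rho^2$.

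(b) Let $\varphi^+=\frac12(\varphi_i+\varphi)$, with slope $v^+$. The concavity of $\Psi$ and its quadratic term give $\Psi(\varphi^+)-\Psi(\varphi_i)\ge\Gamma$. Let $J_t^+$ be the function \eqref{eq:J} after the replacement, and let $u=\theta a(v^+-v_i)$. For every $w'\in Q$,
\begin{align*}
  J_t^+(w')&=J_t(w')+\Psi(\varphi^+)-\Psi(\varphi_i)+\tfrac12\norm u^2+\ip{u}{w'-w}\\
  &\at{a}{\ge}D_t+\Gamma+\tfrac12\norm{u+w'-w}^2,
\end{align*}
where (a) uses $J_t(w')\ge D_t+\frac12\norm{w'-w}^2$, which follows from strong convexity.

(c) Let $\Delta=a(v-v_i)$, $b=-\theta^2\Delta$ and $h=-\nabla\Pi^*(av)$, so that $x-y=h+b$. We have $m^2\norm b^2=\theta^2\norm\Delta^2\le8\Gamma\le\tau$. Consequently, $\norm b\le r$ and $q(av)\le q_i+r\norm\Delta/\tau\le q_i+1\le2q_i$. By Lemma~\ref{lem:penalty}(a), $\norm{x-y+\nabla\Pi^*(av_i)}\le2\theta^2\norm\Delta$, which gives the first claim. Furthermore,
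\begin{align*}
  af_i(x)+\Pi(x-y)
  &\at{a}{\le}a\varphi(y)+\ip{av}{h+b}+\Pi(h+b)+\theta\rho a\norm v+\rho^2\\
  &\at{b}{\le}\Psi(\varphi)+\tfrac12\theta^2\norm\Delta^2+24q_i\Gamma+\theta\rho a\norm{v_i}+\theta\rho\norm\Delta+\rho^2\\
  &\at{c}{\le}\Psi(\varphi_i)+\theta\rho a\norm{v_i}+30q_i\Gamma+2\rho^2,
\end{align*}
where (a) uses the stopping test; (b) uses Lemma~\ref{lem:penalty}(b); and (c) uses $\Psi(\varphi)-\Psi(\varphi_i)+\frac12\theta^2\norm\Delta^2\le4\Gamma$ and $\theta\rho\norm\Delta\le\rho^2+2\Gamma$.\qed

\subsection{Proof of Lemma~\ref{lem:outer}}

The definitions in \eqref{eq:params} imply
\begin{equation}\label{eq:facts}
  n\rho^2\le\tau,\qquad 3\rho\le\frac R{2\kappa},\qquad (1-\theta)^T\le\frac1{100n\kappa^2},\qquad A_t\epsilon\le R^2,\qquad A_0M\le\frac R6.
\end{equation}
If $\max_i\norm{u^i}\le3\rho$, then $\bs+\bu$ is the midpoint of $2\bs\in\cU_\mu$ and $2\bu\in\cV_\kappa$. Hence, by \eqref{ass:stable},
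\begin{equation}\label{eq:robust}
  \frac1n\sum_i\max_{\norm u\le3\rho}f_i(x^*+s^i+u)\le f^*+\epsilon.
\end{equation}

\emph{The upper bound.} Consider any moment of iteration $t$. Let $H=\theta\rho a_t\sum_i\nu_i$, $\bar\bh=(1-\theta)\bh_{t-1}$, and
\[
  S=\textstyle\sum_i\bigl[\Pi^*(a_tv_i)+\Pi(\bar h^i)+\ip{a_tv_i}{\bar h^i}\bigr]\ge0.
\]
Let $\tilde\bx=\by_t(x^*)+\bar\bh=(1-\theta)\bx_{t-1}+\theta(x^*+\bs)$. Then
\begin{align*}
  L_t(\by_t(x^*))+2H+S
  &=a_t\textstyle\sum_i\bigl[\varphi_i(\tilde x^i)+2\theta\rho\nu_i\bigr]+\Pi(\bar\bh)-A_t(f^*+\epsilon)\\
  &\at{a}{\le}(1-\theta)A_t[F(\bx_{t-1})-f^*-\epsilon]+\Pi(\bh_{t-1})=P_{t-1},
\end{align*}
where (a) uses \eqref{eq:model} with $j=3$, the convexity of $f_i$, and \eqref{eq:robust}. By the strong convexity of $J_t$, its minimizer $w$ therefore satisfies
\begin{equation}\label{eq:compare}
  D_t+\tfrac12\norm{w-x^*}^2+2H+S\le E_{t-1}.
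\end{equation}
At the end of the iteration, $\sum_iq_i\Gamma_i\le\tau/8$, so Lemma~\ref{lem:fit}(c) applies to every $i$. Summing over $i$ and using $\norm{v_i}\le\nu_i$ and $n\rho^2\le\tau$, we get
\begin{equation}\label{eq:cert}
  P_t\le L_t(\by_t)+H_t+6\tau.
\end{equation}
At this moment, $D_t=L_t(\by_t)+Z_t$ and $w=z_t$. Thus, \eqref{eq:compare} and \eqref{eq:cert} give
\[
  E_t+Z_t+H_t\le E_{t-1}+6\tau.
\]
By \eqref{eq:anchors}, $f_i(p^i)\le f_i(x^*)+\frac94RM$. Hence, $P_0\le\frac12R^2$ and $E_0\le R^2$. Since $T\tau=R^2$, the first claim follows by summation.

\emph{The lower bound.} By the optimality of $x^*$, there are $g_i^*\in\partial f_i(x^*)$ such that $\sum_i\ip{g_i^*}{x-x^*}\ge0$ for all $x\in Q$. The sets in \eqref{eq:sets} depend only on the norms $\norm{u^i}$. Aligning $u^i$ with $g_i^*$ in \eqref{ass:stable}, we obtain
\begin{equation}\label{eq:gstar}
  \frac1n\sum_i\norm{g_i^*}\le\frac{\kappa\epsilon}R,\qquad
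  \frac1n\sum_i\norm{g_i^*}\norm{u^i}\le\epsilon\quad\text{for all }\bu\in\cU_\mu.
\end{equation}
By induction, $\bar y_t\in Q$ and
\begin{equation}\label{eq:decomp}
  \bx_t=\bar y_t+\bs+(1-\theta)^t(\bp-\bs)+\bh_t,\qquad\text{where }\norm{p^i-s^i}\le2R.
\end{equation}
Consequently,
\begin{align*}
  A_t[F(\bx_t)-f^*]
  &\ge-\frac{A_t}{n}\sum_i\norm{g_i^*}\bigl(\norm{s^i}+2R(1-\theta)^t+\norm{h_t^i}\bigr)\\
  &\at{a}{\ge}-\tfrac12A_t\epsilon-2A_0\kappa\epsilon-\tfrac1{256}A_t\epsilon\bigl(1+\Pi(\bh_t)/R^2\bigr)
  \at{b}{\ge}-R^2-\tfrac12\Pi(\bh_t),
\end{align*}
where (a) uses \eqref{eq:gstar} and Lemma~\ref{lem:penalty}(e), and (b) uses \eqref{eq:facts}. Together with $A_t\epsilon\le R^2$, this proves the second claim.\qed

\subsection{Proof of Lemma~\ref{lem:gain}}

By Lemma~\ref{lem:outer}, for $t=0$ and all completed iterations,
\begin{equation}\label{eq:bounds}
  |P_t|\le7R^2,\qquad\Pi(\bh_t)\le18R^2,\qquad\textstyle\sum_{j\le t}(Z_j+H_j)\le9R^2.
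\end{equation}
Let $c=1/(1-\theta)\le2$, and let $D_t^-$ and $D_t^+$ be the values of $D_t$ at the start and at the end of iteration $t$. By Lemma~\ref{lem:fit}(b), the sum of $\Gamma$ over the updates of this iteration is at most $D_t^+-D_t^-$.

Fix the models at the end of iteration $t$; they are also the models at the start of iteration $t+1$. By the Fenchel--Young inequality and \eqref{eq:model} with $j=0$, all tuples $\by,\bh$ satisfy
\[
  L_t(\by)\le A_t[F(\by+\bh)-f^*-\epsilon]+\Pi(\bh)+H_t.
\]
We apply this to $(\by_t,\bh_t)$ and to $(\by_{t-1},\bh_{t-1})$, use $A_t=cA_{t-1}$, and get
\begin{equation}\label{eq:end}
  D_t^+\le P_t+H_t+Z_t,\qquad L_t(\by_{t-1})\le cP_{t-1}+H_t.
\end{equation}
Next, $L_{t+1}=cL_t-Y_t$, where
\[
  Y_t=\sum_i\bigl[\Pi^*(ca_tv_i)-c\Pi^*(a_tv_i)\bigr]
  \at{a}{\le}c(c-1)\Bigl[15\Pi(\bh_t)+64\sum_i\Gamma_i\Bigr]=\cO(\theta R^2),
\]
and (a) uses Lemma~\ref{lem:penalty}(c) with $h'=h_t^i$ and Lemma~\ref{lem:fit}(c). The update rule gives
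\[
  \by_{t+1}(w)=\by_t+(1-\theta)(\by_t-\by_{t-1})+\theta(w-z_t).
\]
Since $L_t$ is affine, for all $w\in Q$ we obtain
\begin{align*}
  J_{t+1}(w)&=(1+c)L_t(\by_t)-L_t(\by_{t-1})-Y_t+c\theta a_t\textstyle\sum_i\ip{v_i}{w-z_t}+\tfrac12\norm{w-z_t}^2\\
  &\at{a}{\ge}(1+c)L_t(\by_t)-L_t(\by_{t-1})-Y_t-c\ip{z_t-z_{t-1}}{w-z_t}+\tfrac12\norm{w-z_t}^2\\
  &\at{b}{\ge}(1+c)P_t-cP_{t-1}-4H_t-4Z_t-18\tau-Y_t,
\end{align*}
where (a) uses the optimality of $z_t$ for $J_t$ on $Q$, and (b) uses \eqref{eq:cert}, \eqref{eq:end} and Young's inequality. The last line is thus a lower bound on $D_{t+1}^-$. In particular, $D_{t+1}^-\ge-\cO(R^2)$ by \eqref{eq:bounds}.

For the first iteration, the models are the lifted cuts at the anchors, $\norm{w+s^i-p^i}\le3R$, and $A_1M\le R/3$. Lemma~\ref{lem:penalty}(a) gives
\[
  D_1^-\ge cP_0-3\theta RA_1M-\tfrac12\theta^2A_1^2M^2\ge-6R^2.
\]
On the other hand, $D_t\le7R^2$ at all times by \eqref{eq:compare}. Hence, the first iteration contributes $\cO(R^2)$ to the sum of $\Gamma$, and so does an iteration that is never completed. For the other iterations, we have
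\[
  D_{t+1}^+-D_{t+1}^-\le(P_{t+1}-P_t)-c(P_t-P_{t-1})+H_{t+1}+Z_{t+1}+4H_t+4Z_t+18\tau+Y_t.
\]
The first two terms telescope. By \eqref{eq:bounds}, $T\tau=R^2$ and $T\theta=\Lambda$, the sum over $t$ is $\cO(\Lambda R^2)$.

Finally, $D_t\ge D_t^-\ge-\cO(R^2)$ throughout iteration $t$, so \eqref{eq:compare} gives $S=\cO(R^2)$. Lemma~\ref{lem:penalty}(d) with $h'=\bar h^i$ then yields
\[
  \sum_iq_i\le3n+\frac{S+2\Pi(\bh_{t-1})}{\tau}=\cO(n+T).\tag*{\qed}
\]

\subsection{Proof of Theorem~\ref{thm:relaxed}}

We call one execution of the inner loop body a \emph{round}. At the start of a round, let $\Gamma_i$ be the value that $\textsc{Fit}(i,y^i,a_t)$ would return. It is determined by the current state. The round is \emph{ready} if $\sum_iq_i\Gamma_i\le\tau/8$.

In a ready round, the $n$ runs of \textsc{Fit} need at most $n+\tau/\rho^2\le2B$ calls by Lemma~\ref{lem:fit}(a). Hence, a ready round ends the iteration with conditional probability $1/B$. There are at most $T$ such events, so the expected number of ready rounds is at most $TB$.

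A round that is not ready always updates a model. The conditional expectation of its $\Gamma$ is
\[
  \frac{\sum_iq_i\Gamma_i}{\sum_iq_i}=\Omega\Bigl(\frac{\tau}{n+T}\Bigr)
\]
by Lemma~\ref{lem:gain}. The same lemma bounds the total of all $\Gamma$ by $\cO(\Lambda R^2)$ in every run. Therefore, the expected number of these rounds is $\cO(\Lambda T(n+T))$. In particular, the algorithm terminates almost surely.

The pass triggered by the coin costs at most $2$ calls per round in expectation. By Lemmas~\ref{lem:fit}(a) and~\ref{lem:gain}, the model updates cost one call per round and $\cO(\Lambda R^2/\rho^2)=\cO(\Lambda TB)$ further calls in total. Thus, the expected number of calls is
\[
  \cO\bigl(\Lambda T(B+T)\bigr)=\cO\bigl(\Lambda(nT+\kappa^2+T^2)\bigr)=\cO\bigl(\Lambda^5(\kappa^2+n\mu)\bigr),
\]
where we used $T=\cO(\mu\Lambda^2)$ and $\mu\le\kappa$.

By Lemma~\ref{lem:outer}, $P_T\le7R^2$. Since $A_T=R^2/\epsilon$, we get $F(\bx_T)\le f^*+8\epsilon$. By \eqref{eq:decomp}, $\be=(1-\theta)^T(\bp-\bs)+\bh_T$. Since $\mu^{3/2}\le\kappa$, for every $b>0$,
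\begin{equation}\label{eq:small}
  \max_i\norm{u^i}\le\frac{bR}{n\kappa}\quad\text{implies}\quad\bu\in b\,\cU_\mu.
\end{equation}
Hence, the first term of $\be$ lies in $\frac1{50}\cU_\mu$ by \eqref{eq:facts}. The second lies in $\frac{18}{256}\cU_\mu$ by \eqref{eq:bounds} and Lemma~\ref{lem:penalty}(e). Therefore, $\be\in\frac14\cU_\mu$.\qed

\subsection{Proof of Lemma~\ref{lem:anchors}}

Let $\varrho=R/\kappa$. Every query point $p=z+\eta\xi$ satisfies $\norm{p-z}\le\varrho/4$, so $\norm p\le\frac54R$, and the accepted points satisfy \eqref{eq:anchors}. Suppose that $p$ is rejected, and let $\hat g=g/\norm g$. Then
\[
  \norm g\bigl(\varrho-\ip{\hat g}{p-x^*}\bigr)
  \at{a}{\le}f_i(x^*+\varrho\hat g)-f_i(p)
  \at{b}{\le}n\epsilon+\tfrac94R\norm{g_i^*}
  \at{c}{\le}4n\kappa\epsilon=\tfrac14M\varrho,
\]
where (a) uses convexity; (b) uses \eqref{ass:stable} with one nonzero entry of $\bu$ and the subgradient $g_i^*$; and (c) uses \eqref{eq:gstar}. Since $\norm g>M$, we get $\ip{\hat g}{p-x^*}\ge\frac34\varrho$, and hence $\ip{\hat g}{z-x^*}\ge\frac12\varrho$. The step therefore decreases $\norm{z-x^*}^2$ by at least $\varrho^2/4$. The point $z$ is shared by all losses, so there are at most $4\kappa^2$ rejections in total.

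Call a query point $p$ \emph{exposed} if $p\in C_i$, but one of its $2d$ neighbors at distance $\eta$ along the coordinate axes is outside $C_i$. A line meets the convex set $C_i$ in an interval. Thus, once all coordinates of $\xi$ but one are fixed, at most two values of the remaining coordinate expose $p$ along this axis. Each query is therefore exposed with conditional probability at most $2d/K$, and no query is exposed with probability at least $1-\delta$. An accepted point lies in $C_i$ by \eqref{eq:anchors}. If it is not exposed, then $C_i$ contains the convex hull of its neighbors, which contains the required ball.\qed

\subsection{Proof of Theorem~\ref{thm:main}}

We have $\bs_0\in\frac12\cU_\mu$ by \eqref{eq:small}. By induction, Theorem~\ref{thm:relaxed} applies to every run of \textsc{Solve}, because $\be_j\in\frac14\cU_\mu$ implies $\bs_{j+1}\in\frac12\cU_\mu$. Since $I=\cO(\ln(2nd\kappa/\delta))$, Theorem~\ref{thm:relaxed} and Lemma~\ref{lem:anchors} give \eqref{eq:ub}.

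Let $\bx^{(j)}=\bar y^{(j)}+\bs_j+\be_j$ and $\bp'=\bp-2^{-I}\be_I/\lambda$. The choice of the shifts makes the disagreements telescope:
\[
  \lambda\bp'+\sum_{j=0}^I2^{-j}\bx^{(j)}
  =\lambda\bp'+\bs_0+2^{-I}\be_I+\sum_{j=0}^I2^{-j}\bar y^{(j)}
  =\sum_{j=0}^I2^{-j}\bar y^{(j)}.
\]
Hence, the tuple $(\hat x,\dots,\hat x)$ is a convex combination of $\bp'$ and the tuples $\bx^{(j)}$, in which $\bp'$ has weight at most $\lambda$. Each entry of $\bp'-\bp$ has norm at most $2^{-I}R/\lambda\le\eta/\sqrt d$. On the event of Lemma~\ref{lem:anchors}, we thus have $F(\bp')\le f^*+3RM=f^*+\epsilon/\lambda$. Since $F(\bx^{(j)})\le f^*+8\epsilon$, convexity gives $f(\hat x)\le f^*+9\epsilon$. Finally, $\hat x\in Q$ because $Q$ is convex and contains the origin.\qed

Under \eqref{ass:lip}, the inequality $f_i(p^i)\le f_i(x^*)+\frac94RM$ and \eqref{eq:onelip} show that $C_i$ always contains the ball of radius $\frac34RM/\ell(3RM)$ around $p^i$. The proof then works with any $I\ge0$ such that $2^I\ge4R\,\ell(3RM)/\epsilon$. This is the dimension-free variant stated in Section~\ref{sec:full}.

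\subsection{Proof of Corollary~\ref{cor:main}}

The lower bound is Theorem~\ref{thm:lb}. For the upper bound, take $\kappa$ and $\mu$ from Lemma~\ref{lem:classes}. By convexity, \eqref{ass:stable} also holds with the parameters $\epsilon/9$, $9\kappa$ and $\min\{9\mu,(9\kappa)^{2/3}\}$. We run Algorithm~\ref{alg:main} with these parameters and $\delta=1/4$, and we stop it after four times the bound \eqref{eq:ub}. By Markov's inequality, it succeeds with probability at least $1/2$.

It remains to derive Table~\ref{tab}. In its first two rows, $\Phi(s)$ equals $(s/\epsilon)^{1/p}R/\kappa$ for $s\ge\epsilon$, up to factors depending on $p$, which we ignore. The second entry of the minimum in \eqref{eq:N} is then $\kappa n^{-1/p}k^{1/p-1/2}$, and the expression in \eqref{eq:lb_obl} is $\max_k(n/k)^{1-2/p}\kappa^2$. For $p\le2$, we get $n\mu_\Phi\le\sqrt n\,\kappa\le n+\kappa^2$. For $p>2$, the two entries meet at $k_0=(\kappa^p/n)^{2/(3p-2)}\le\kappa$. Thus, $\mu_\Phi\le k_0$, with equality if $k_0\in[1,n]$. If $k_0\notin[1,n]$, then $nk_0\le n+\kappa^2$. In all cases, $\cN_\Phi$ is of order $n+\kappa^2+nk_0$.

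In the last row, $\Phi(s)=\ln(1+M_1s/M_0)/M_1$. Hence, $\kappa$ is of order $M_0R/\epsilon$, $M_1R\le\kappa$, and
\[
  \frac{M_1}{\ln(1+n)}\le\frac1{\Phi(s)}\le M_1+\frac{M_0}s\quad\text{for }0<s\le n\epsilon.
\]
The right inequality gives $\mu_\Phi\le(M_1R)^{2/3}+\kappa/\sqrt n$. The left one, with $k=(M_1R)^{2/3}$, gives the matching lower bound up to a logarithm. If this $k$ is outside $[1,n]$, then $nk\le n+\kappa^2$, and there is nothing to prove. The last column follows from \eqref{eq:lb_obl} with $k=1$ and $k=n$.\qed

\end{document}
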